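# ASYMPTOTIC PERIODICITY OF A VARIABLE METRIC METHOD THAT KEEPS n − 1 QUASI-NEWTON RELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the update that minimizes first the violation of the quasi-Newton relation on the last $m\ge2$ steps, and then the change in the inverse hessian approximation. With unit steps on a strictly convex quadratic in $n=m+1$ variables, either the method terminates within $n+1$ steps, or its search directions approach a cycle of period $n+2$. The second alternative holds for almost every start, and for $n=3$ the cycle is Gauss's pentagramma mirificum. The error after $k$ steps is then $\gamma^{k^2+O(k)}$, and the largest possible $\gamma$ is $1/(2\cos(\pi/(m+3)))$. For quadratics in any number $n>m$ of variables, we determine the worst-case coefficient of $k^2$ in the logarithm of the error to within three per cent.

## 1. Introduction

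We consider variable metric methods for minimizing a smooth function $f(x)$, $x\in R^n$, with gradient $g$. Such a method carries a positive definite approximation $H$ to the inverse hessian. After a step $\delta x$ with gradient change $\delta g$, it replaces $H$ by a matrix satisfying the quasi-Newton relation $H_+\delta g=\delta x$. The usual choice is the BFGS update

$$H_+=(I-\rho\,\delta x\,\delta g^T)H(I-\rho\,\delta x\,\delta g^T)^T+\rho\,\delta x\,\delta x^T,\qquad \rho=1/\delta g^T\delta x>0. \tag{1.1}$$

We write $H>0$ for positive definiteness, $u//v$ for parallel vectors, and $\|u\|_W^2=u^TWu$.

Two variational principles lead to (1.1). Let $\tilde H>0$ satisfy $\tilde H\delta g=\delta x$. The first principle, which goes back to Greenstadt, 1970, and Goldfarb, 1970, minimizes the change

$$\|\tilde H^{-1/2}(\bar H-H)\tilde H^{-1/2}\|_F \tag{1.2}$$

over symmetric $\bar H$ with $\bar H\delta g=\delta x$. The second, due to Nazareth, 1983, minimizes the violation

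$$\|\bar H\delta g_--\delta x_-\|_W,\qquad W=\tilde H^{-1}, \tag{1.3}$$

of the relation that $H$ satisfied on the preceding step. Nazareth showed that (1.1) minimizes (1.3) within the Broyden class when $\delta x^T\delta g_-=0$, as happens after an exact line search. He discussed the two principles as competing explanations of one update.

Without exact line searches the principles disagree. Here we ask what happens when both are imposed, with (1.3) minimized over all symmetric updates and (1.2) used to settle the remaining freedom. We allow $m\ge2$ steps to be taken into account, Nazareth's case being $m=2$, and we use unit steps. On a quadratic all the violations vanish, and the update is the multiple secant BFGS update of Schnabel, 1983.

One might expect finite termination, at least when $n=m+1$ and a single scalar in the hessian remains unknown. We show that in this case the search directions almost always settle into a cycle of $n+2$ lines, each conjugate to all the others except its two neighbours. Every such cycle occurs, and its shape gives the exact rate of convergence. For $m=2$ and $n=3$, the slowest runs have error $\varphi^{-k^2+O(k)}$, where $\varphi$ is the golden ratio. The periodicity persists for nonquadratic functions with a Lipschitz hessian, if we start close enough to a nondegenerate minimizer along almost any given direction.

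Section 3 treats quadratics with any $n>m$. The same constant gives an upper bound there, and runs that pass through $n-m$ cycles in succession nearly attain it. Earlier work is compared in the discussion.

## 2. Combined Variational Principle

We begin by finding the update. Number the last $m$ pairs from newest to oldest as $(\delta x^1,\delta g^1),\dots,(\delta x^m,\delta g^m)$. Let $\mathcal H_1$ be the set of symmetric $\bar H$ with $\bar H\delta g^1=\delta x^1$. For $j>1$, let $\mathcal H_j$ be the set of minimizers of $\|\bar H\delta g^j-\delta x^j\|_W$ over $\mathcal H_{j-1}$, where $W^{-1}$ is any positive definite member of $\mathcal H_{j-1}$. Finally, let $H_+$ minimize (1.2) over $\mathcal H_m$, with $\tilde H>0$ in $\mathcal H_m$.

**Theorem 2.1:** Given $H>0$, define

$$\bar s_j=\delta x^j-\sum_{i<j}\rho_i(\bar y_i^T\delta x^j)\bar s_i,\qquad \bar y_j=\delta g^j-\sum_{i<j}\rho_i(\bar s_i^T\delta g^j)\bar y_i,\qquad \rho_j=1/\bar s_j^T\bar y_j,$$

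and suppose that each $\bar s_j^T\bar y_j>0$. Then, for every choice of the weights,

$$H_+=QHQ^T+\sum_j\rho_j\bar s_j\bar s_j^T>0,\qquad Q=I-\sum_j\rho_j\bar s_j\bar y_j^T. \tag{2.1}$$

**Proof:** By induction, $\bar s_i^T\bar y_j=0$ for $i\ne j$. Hence (2.1), with its sums stopped at $j$, is a positive definite matrix taking $\bar y_i$ to $\bar s_i$ for $i\le j$. We claim that these equations define $\mathcal H_j$.

Assume this for $j-1$, and let $\bar H\in\mathcal H_{j-1}$. Then $\bar H\delta g^j-\delta x^j$ is the sum of $\bar H\bar y_j-\bar s_j$ and a combination of $\bar s_1,\dots,\bar s_{j-1}$ that does not depend on $\bar H$. The two parts are $W$-orthogonal, since for $i<j$

$$\bar s_i^TW(\bar H\bar y_j-\bar s_j)=\bar y_i^T(\bar H\bar y_j-\bar s_j)=0.$$

The minimizers are therefore the matrices with $\bar H\bar y_j=\bar s_j$, as claimed.

Now change variables so that $\tilde H=I$. Then $Q$ is an orthogonal projector, and $\mathcal H_m$ consists of the matrices $I-Q+QZQ$ with $Z$ symmetric. The nearest to $H$ is given by $Z=H$. □

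If $m=2$, $H\delta g_-=\delta x_-$ and $\delta x^T\delta g_-=0$, then (1.1) lies in $\mathcal H_2$ and so equals (2.1). Thus we recover the BFGS update in Nazareth's setting.

From now on $2\le m<n$. A *run* is the iteration $x_{k+1}=x_k-H_kg_k$, with $H_0>0$ and with $H_{k+1}$ obtained from (2.1) using the last $\min(m,k+1)$ steps. It terminates if a gradient vanishes.

Lengths and angles are measured in the metric of the hessian $A>0$ at the minimizer $x^*$, and $\cos(u,v)$ is the nonnegative cosine between two lines. The method is affine invariant, so in proofs we take $x^*=0$ and $A=I$. Write $s_k=\delta x_k=x_{k+1}-x_k$. Let $U_k$ be the span of the steps $s_j$ with $\max(0,k-m)\le j<k$, and let $P_k$ be the orthogonal projector onto $U_k^\perp$. Put

$$E_k=I-H_k,\qquad z_k=P_kx_k,\qquad N=m+3,\qquad \gamma_m=\frac1{2\cos(\pi/N)}.$$

On a quadratic the run becomes

$$x_{k+1}=E_kx_k=E_kz_k,\qquad E_{k+1}=P_{k+1}E_kP_{k+1}. \tag{2.2}$$

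An interval $[1/\chi,\chi]$ containing the eigenvalues of $H_0$ therefore contains those of every $H_k$. Also $P_ks_k=x_{k+1}-z_k=-H_kz_k$, which is nonzero if $x_{k+1}\ne0$. So before termination any $m+1$ consecutive steps are independent, and the update is defined. Finally, $x_{k+1}\perp U_k$, and taking differences gives

$$s_i^Ts_j=0,\qquad 2\le j-i\le m. \tag{2.3}$$

A *cycle* is an $N$-periodic sequence of lines $\ell_j$ through the origin of an $(m+1)$-dimensional subspace, such that

$$\ell_i\perp\ell_j\quad(2\le j-i\le m+1),\qquad c_j=\cos(\ell_j,\ell_{j+1})>0.$$

Its *mean* is $\gamma=(c_1\cdots c_N)^{1/N}$. These conditions force $c_j<1$, so the $N$ lines are distinct. Any $m+1$ consecutive lines are independent, because the matrix of inner products with their successors is triangular and nonsingular. They determine the remaining lines. For $m=2$, a cycle is a self-polar spherical pentagon, Gauss's pentagramma mirificum.

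**Theorem 2.2:** Let $f$ be a strictly convex quadratic in $n=m+1$ variables. Then:

(i) A run terminates within $n+1$ steps or never terminates. The latter holds for almost every $(x_0,H_0)$.

(ii) Every nonterminating run satisfies

$$\delta x_{k+n+2}\ //\ H_{k+n+2}H_{k+n}^{-1}\,\delta x_k,\qquad k\ge0. \tag{2.4}$$

There is a cycle $(\ell_j)$, of mean $\gamma$, such that the angle between $\delta x_k$ and $\ell_k$ tends to zero geometrically, and

$$\|x_k-x^*\|=\gamma^{k^2+O(k)}. \tag{2.5}$$

(iii) Every cycle is the limit of some run. The largest mean of a cycle is $\gamma_m$.

**Proof:** (i) For $k\ge m$, $U_k$ is a hyperplane. If $v_k$ is its unit normal, then $E_k=\lambda_kv_kv_k^T$ and

$$x_{k+1}=\lambda_k(v_k^Tx_k)v_k,\qquad \lambda_{k+1}=\lambda_k(v_k^Tv_{k+1})^2. \tag{2.6}$$

Let $k\ge n$ and $x_{k+1}\ne0$. We claim that the lines of

$$s_{k-n},\ \dots,\ s_{k-1},\ x_k,\ x_{k+1} \tag{2.7}$$

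form one period of a cycle.

The $n$ steps are a basis and satisfy (2.3). The vector $x_k$ is orthogonal to all of them but the last, and so is not orthogonal to the last. In the same way, $x_{k+1}$ is orthogonal to all but the first. By (2.6), $x_k^Tx_{k+1}\ne0$. If two consecutive steps in (2.7) were orthogonal, the basis would split there into two mutually orthogonal groups. The span of the earlier group would contain $x_{k+1}$ and that of the later group would contain $x_k$, a contradiction. This proves the claim.

Since $H_k$ is the identity on $U_k$, the vector $H_k^{-1}s_{k-n}$ is orthogonal to $s_{k-n+2},\dots,s_{k-1}$. It is also orthogonal to $s_k=-H_kx_k$. Hence

$$v_{k+1}\ //\ H_k^{-1}s_{k-n}. \tag{2.8}$$

Now $v_k$ is an eigenvector of $H_k$ and is not orthogonal to $s_{k-n}$. So $v_k^Tv_{k+1}\neq0$, and (2.6) gives $x_{k+2}\ne0$. This proves the dichotomy.

Each $x_k$ is a rational function of $(x_0,H_0)$. The nonterminating runs constructed in (iii) show that it is defined and nonzero outside a null set.

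(ii) Relation (2.4) follows from (2.8) and $s_{k+2}=-H_{k+2}x_{k+2}$.

Since $x_{k+2}\perp s_k$, we have $x_{k+2}^TH_kx_k=0$. The angle between the lines of $x_k$ and $x_{k+2}$ is therefore at least some $2\vartheta>0$ depending only on $\chi$. One of these lines makes an angle of at least $\vartheta$ with that of $x_{k+1}$. By (2.6),

$$|\lambda_{k+1}|\le|\lambda_{k-1}|\cos^2\vartheta,\qquad k\ge n. \tag{2.9}$$

Assign each vector in (2.7) to the position given by its subscript modulo $N$. When $k$ increases by one, only two lines change. The line of $x_k$ is mapped by $H_k$, and the line of $s_{k-n}$ is mapped by $H_k^{-1}$. Each moves by $O(|\lambda_k|)$, so all $N$ lines converge geometrically.

The neighbours of the two moving lines are $s_{k-1}$, $x_{k+1}$ and $s_{k-n+1}$, which are eigenvectors of $H_k$. Thus each cosine between neighbours is multiplied by a factor between $1-\lambda_k$ and its reciprocal. By (2.9), none tends to zero, and the limit is a cycle.

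Now $\cos(x_k,x_{k+1})/c_k\to1$ geometrically. By (2.6), both $|\lambda_k|$ and $\|x_{k+1}\|/\|x_k\|$ lie between constant multiples of $\gamma^{2k}$. This gives (2.5).

(iii) The numbers $\omega_i=\sqrt{2/N}\sin(i\pi/N)$, $1\le i<N$, satisfy

$$\sum\omega_i^2=1,\qquad \sum\omega_i\omega_{i+1}=\cos(\pi/N). \tag{2.10}$$

Choose unit vectors $u_j\in\ell_j$ successively so that $u_j^Tu_{j+1}=-c_j$. Then

$$0\le\sum_{j=1}^N\Big\|\sum_i\omega_iu_{j+i}\Big\|^2=N-2\cos(\pi/N)\sum_{j=1}^Nc_j,$$

and the arithmetic-geometric mean inequality gives $\gamma\le\gamma_m$.

For equality, take the $N\times N$ matrix with unit diagonal, entries $-\gamma_m$ next to the diagonal, entries $+\gamma_m$ in the two far corners, and zeros elsewhere. Its eigenvalues are $1-2\gamma_m\cos((2j+1)\pi/N)$. It is thus positive semidefinite of rank $m+1$, and is the Gram matrix of a cycle with all $c_j=\gamma_m$. We call this cycle *regular*. The construction is also valid for $m=1$.

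It remains to realize a given cycle. By Gram-Schmidt orthogonalization, the lines $\ell_0,\dots,\ell_m$ of a cycle are congruent to those of

$$u_0=e_1,\qquad u_j=e_j+b_je_{j+1}\quad(1\le j\le m),$$

for a unique $b\in(0,\infty)^m$, which depends continuously on the cycle. Let $J$ be the symmetric tridiagonal matrix with unit diagonal and off-diagonal $b$. Start from $x_0=e_1$ and $E_0=\varepsilon J$.

For $k\le m$ we have $E_k=\varepsilon P_kJP_k$. As $\varepsilon\to0$, induction shows that $U_k$ tends to the span of $e_1,\dots,e_k$, and that $\varepsilon^{-k-1}x_{k+1}$ tends to a nonzero multiple of $u_{k+1}$, where $u_n=e_n$. Thus $v_n$ tends to the normal to $u_1,\dots,u_m$, which is not orthogonal to $e_n$. By (2.6), $x_{n+1}\ne0$ for small $\varepsilon$. By (2.9), the lines (2.7) subsequently move by $O(\varepsilon)$ in total.

These estimates are locally uniform in $b$. The parameter $B_\varepsilon(b)$ of the limit cycle is therefore continuous in $b$, and tends to $b$ uniformly on a small closed ball about any prescribed $b^*$. Brouwer's theorem, applied to $b\mapsto b^*+b-B_\varepsilon(b)$, gives $B_\varepsilon(b)=b^*$ for some $b$. An orthogonal transformation completes the construction. In this run every $s_k$ and $x_k$ is within an angle $O(\varepsilon)$ of $\ell_k$. □

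These runs can be embedded in higher dimensions. The rational function argument therefore shows that, for every $n>m$, almost no run on a quadratic terminates.

We next show that cycles are stable. In the following lemma $f$ need not be quadratic, and $n>m$ is arbitrary. Let $X_k$ be the list of lines of $s_{k-m},\dots,s_{k-1},x_k$, and let $v_k=z_k/\|z_k\|$. The distance between two lists is the largest angle between corresponding lines.

**Lemma 2.3:** Fix a cycle $(\ell_j)$, and let $\varepsilon$ be sufficiently small. Suppose that $X_K$ is within $\varepsilon$ of $(\ell_{K-m},\dots,\ell_K)$. Suppose also that, for $K\le k<L\le\infty$,

$$\|x_{k+1}-\lambda_kz_k\|\le\eta_k|\lambda_k|\,\|x_k\|, \tag{2.11a}$$

$$|\lambda_{k+1}-\lambda_k(v_k^Tv_{k+1})^2|\le\eta_k|\lambda_k|, \tag{2.11b}$$

where $0<|\lambda_K|\le\varepsilon$ and $\sum\eta_k\le\varepsilon$. Then, for these $k$, $X_{k+1}$ is within $O(\varepsilon)$ of $(\ell_{k+1-m},\dots,\ell_{k+1})$, and

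$$\lambda_{k+1}/\lambda_k=c_{k+1}^2+O(\varepsilon),\qquad \|x_{k+1}\|/\|x_k\|=|\lambda_k|(c_k+O(\varepsilon)). \tag{2.12}$$

The constants depend only on the cycle. If $L=\infty$ and $\eta_k\to0$ geometrically, the step directions converge geometrically to a cycle within $O(\varepsilon)$ of the given one, and (2.5) holds with its mean.

**Proof:** Define a map $S$ on lists of $m+1$ independent lines. It deletes the first line, and appends the line in the span of the original list that is orthogonal to its first $m$ members. This map shifts along the cycle, and its first $2N$ iterates are smooth near the lists of the cycle.

Starting from a nearby list, $S$ generates lines $a_0,a_1,\dots$ in a fixed $(m+1)$-dimensional space, with $a_j\perp a_{j-m-1},\dots,a_{j-2}$ for $j>m$. For $j\ge m-1$, both $a_j$ and $a_{j+N}$ are orthogonal to the independent lines $a_{j+2},\dots,a_{j+m+1}$, and so they coincide. Hence $S^{2N}=S^N$ near the cycle.

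As long as the lists stay in a small fixed neighbourhood of the cycle, (2.11b) makes $|\lambda_k|$ decrease geometrically. By (2.11a), $X_{k+1}$ is within $O(|\lambda_k|+\eta_k)$ of $SX_k$, and these errors have sum $O(\varepsilon)$. Both $X_{j+N}$ and $X_{j+2N}$ differ from $S^NX_j=S^{2N}X_j$ by at most a constant times the sum of the errors between $j$ and $j+2N$.

Summing over $j$ in a residue class modulo $N$ shows that the lists stay within $O(\varepsilon)$ of the cycle. So they never leave the neighbourhood, and (2.12) follows from (2.11).

If the errors decay geometrically, the same estimate gives geometric convergence to an $N$-periodic orbit of $S$, which is a cycle. Then (2.12) holds with the cosines of that cycle and geometrically decaying errors, and this gives (2.5). □

Only (2.11a) is needed at step $k$ to locate $X_{k+1}$. In an induction we may therefore use the position of $X_{k+1}$ when verifying (2.11b).

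**Theorem 2.4:** Let $n=m+1$. Let $f$ have a Lipschitz hessian near a minimizer $x^*$, with $A=\nabla^2f(x^*)>0$. Suppose the run from $(x^*+d,H_0)$ on the quadratic Taylor model at $x^*$ does not terminate. Then, for all sufficiently small $t>0$, the run on $f$ from $(x^*+td,H_0)$ is well defined, its directions approach a cycle geometrically, and (2.5) holds with the mean of that cycle. As $t\to0$, this cycle tends to the cycle of the quadratic run.

**Proof:** Given a small $\varepsilon$, choose $K$ so that the quadratic run has $X_K$ within $\varepsilon/2$ of its cycle, $|\lambda_K|<\varepsilon$, and $\|x_{j+1}\|<\varepsilon\|x_j\|$ for $j\ge K-m$. For $k\le K$, the quantities $x_k/t$ and $H_k$ of the run on $f$ tend to their quadratic counterparts as $t\to0$.

We continue by induction on $k\ge K$, with $\mu_k=\|x_{k-m}\|$ and $\lambda_k=v_k^TE_kv_k$. While $X_k$ is near the cycle and the errors decrease, the retained steps are uniformly independent and satisfy $\delta g_j=s_j+O(\mu_k\|s_j\|)$. Formula (2.1) is smooth in its data and is unchanged when a pair is rescaled. Hence it is defined, and

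$$E_k=P_kE_{k-1}P_k+O(\mu_k)=\lambda_kv_kv_k^T+O(\mu_k).$$

Since $x_{k+1}=E_kx_k+O(\|x_k\|^2)$, (2.11) holds with $\eta_k=C\mu_k/|\lambda_k|$ for a fixed $C$.

By (2.12) and the choice of $K$, $\mu_{k+1}=O(\varepsilon\mu_k)$, while $\lambda_{k+1}/\lambda_k$ is bounded away from zero. Thus $\eta_{k+1}\le\eta_k/2$. As $\eta_K=O(t)$, Lemma 2.3 applies with $L=\infty$ when $t$ is small. Since $\varepsilon$ was arbitrary, the last assertion follows too. □

## 3. Worst Case in Any Number of Variables

Fix $\chi>1$. Let $\mathcal E_k$ be the supremum of $\|x_k-x^*\|/\|x_0-x^*\|$ over runs on strictly convex quadratics in $R^n$ for which the eigenvalues of $H_0A$ lie in $[1/\chi,\chi]$. The error is zero after termination.

**Theorem 3.1:** Let $2\le m<n$, $c=\gamma_{m-1}$ and $\gamma_m'=\big(c^{m+2}/(1+c)^2\big)^{1/(m+3)}$. Then:

(i) $\displaystyle\limsup_{k\to\infty}\mathcal E_k^{(n-m)/k^2}\le\gamma_m$.

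(ii) $\displaystyle\liminf_{k\to\infty}\mathcal E_k^{(n-m)/k^2}\ge\gamma_m'$.

By Theorem 2.2, the limit equals $\gamma_m$ when $n=m+1$.

For (i) we need a version of the inequality $\gamma\le\gamma_m$ that does not assume periodicity. Consider a run with $x_L\ne0$, and for $m\le k<L$ put

$$q_k=\frac{\|x_{k+1}\|}{\|z_k\|},\qquad w_k=\frac{P_ks_k}{\|P_ks_k\|},\qquad \sigma_k=\frac{\|P_ks_k\|^2}{\|s_k\|^2},\qquad \kappa_k=\|P_{k+1}w_k\|.$$

The spaces $U_k$ and $U_{k+1}$ are hyperplanes in $U_k+U_{k+1}$, and $\kappa_k$ is the cosine between their normals. Consequently

$$P_kP_{k+1}P_k=P_k-(1-\kappa_k^2)w_kw_k^T. \tag{3.1}$$

**Lemma 3.2:** If $m\le K<K+p\le L$ and $q_k\le\varepsilon\le1$ for $K\le k<K+p$, then

$$\sigma_K\,\kappa_K^2\cdots\kappa_{K+p-1}^2\le(1+2\varepsilon)^{4p}\gamma_m^{2p}.$$

**Proof:** The matrix of inner products between the steps spanning $U_k$ and those spanning $U_{k+1}$ is triangular, with diagonal entries $s_j^Ts_{j+1}$. Its squared determinant, divided by the two Gram determinants, is $\kappa_k^2$. We may assume that no $\kappa_k$ in the product vanishes. We can then rescale $s_{K-m},\dots,s_{K+p-1}$ so that consecutive inner products equal $-1$.

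Take plane vectors $\xi_j$ with $\xi_{j-1}+\xi_{j+1}=\|s_j\|^2\xi_j$ and $\det(\xi_j,\xi_{j+1})=1$, and write $[i,j]=\det(\xi_i,\xi_j)$. By (2.3) and the recurrence for tridiagonal determinants, $[i,j]$ is the positive Gram determinant of $s_{i+1},\dots,s_{j-1}$ when $1\le j-i\le m+2$. Put

$$k'=k-m-1,\qquad \Delta_k=[k',k],\qquad \Gamma_k=[k',k+1].$$

Then $\kappa_k^2=1/(\Delta_k\Delta_{k+1})$.

For $K<k<K+p$, compare the lists $(s_{k'},\dots,s_{k-1})$ and $(s_{k'+1},\dots,s_{k-1},-x_k)$, with $x_k$ rescaled like $s_k$. Their matrix of inner products is triangular with diagonal $-1$. The Cauchy-Schwarz inequality for Gram determinants gives

$$\Gamma_{k-1}\Gamma_k\ge\|P_ks_k\|^2/\|P_kx_k\|^2\ge(1-q_k)^2\ge1-2\varepsilon. \tag{3.2}$$

Fix an integer $b\ge K-1$. For those $k$ in $[K,K+p)$ with $b\le k\le b+m$, write $\kappa_k^2=\alpha_k\beta_{k+1}$, where

$$\alpha_k=\frac{[k',b]}{\Delta_k[b,k+1]},\qquad \beta_{k+1}=\frac{[b,k+1]}{\Delta_{k+1}[k',b]}.$$

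The Plücker identity $[i,k][j,l]=[i,j][k,l]+[i,l][j,k]$ gives

$$\frac1{\alpha_k}-1=\Gamma_k\frac{[b,k]}{[k',b]},\qquad \frac1{\beta_k}-1=\Gamma_{k-1}\frac{[k',b]}{[b,k]}.$$

So $\alpha_k$ and $\beta_k$ lie in $(0,1]$. When both are defined, (3.2) gives

$$1-\alpha_k-\beta_k=\alpha_k\beta_k(\Gamma_{k-1}\Gamma_k-1)\ge-2\varepsilon.$$

If $b=K-1$, we also have $1-\alpha_K=\Gamma_K/(\Delta_K\|s_K\|^2)=\sigma_K$. In that case put $\alpha_{K-1}=1$ and $\beta_K=\sigma_K$.

Let $t_{K-1}=\sqrt{\sigma_K}$, and $t_k=\kappa_k$ for $k\ge K$. Summing the inequalities $2t_k\zeta_k\zeta_{k+1}\le\alpha_k\zeta_k^2+\beta_{k+1}\zeta_{k+1}^2$, we obtain

$$2\sum_{k=K-1}^{K+p-1}t_k\zeta_k\zeta_{k+1}\le(1+2\varepsilon)\sum_{k=K-1}^{K+p}\zeta_k^2 \tag{3.3}$$

whenever the numbers $\zeta_k$ vanish outside $m+2$ consecutive indices. By summing over coordinates, (3.3) also holds, with inner products, for vectors $\zeta_k$ supported on the coordinates $k+1,\dots,k+N-1$.

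For $K\le k<K+p$, give $\zeta_k$ the entries $\omega_1,\dots,\omega_{N-1}$ of (2.10). Form $\zeta_{K-1}$ by deleting the last entry of $\zeta_K$, and $\zeta_{K+p}$ by deleting the first entry of $\zeta_{K+p-1}$. Scale these two vectors to length $1/\sqrt2$. The squared lengths then sum to $p+1$.

The $p-1$ interior inner products equal $\cos(\pi/N)$. The two at the ends have product $(1-\omega_1^2)/2\ge\frac12\cos(\pi/N)$. Applying the arithmetic-geometric mean inequality to the left side of (3.3) gives $\prod t_k\le(1+2\varepsilon)^{p+1}\gamma_m^p$, and the lemma follows. □

**Proof of Theorem 3.1:** (i) All constants below are independent of the run and of $L$. We first bound the number of $q_k$ that are not small. We have

$$\|x_{k+1}\|^2=z_k^TE_kx_{k+1},\qquad H_{k+1}E_{k+1}x_{k+1}=(E_{k+2}-E_{k+1})s_{k+1}.$$

So for $k\le L-2$,

$$q_k\le\|E_kx_{k+1}\|/\|x_{k+1}\|\le\|E_{k+1}-E_k\|+\chi^2\|E_{k+2}-E_{k+1}\|.$$

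By (2.2), $\|E_{k+1}-E_k\|_F^2=\|E_k\|_F^2-\|E_{k+1}\|_F^2$. Hence $\sum q_k^2=O(1)$.

For $\theta>0$, and with $\mathrm i=\sqrt{-1}$, define

$$R_k=(I+\mathrm iE_k/\theta)^{-1},\qquad \Phi_k=|\det(I+\mathrm iE_k/\theta)|\ge1.$$

Then $\|R_k\|\le1$, $\|I-R_k\|\le1$ and $\|R_kE_k\|\le\theta$. Put $h_k=1-\kappa_k^2$. From (2.2), (3.1) and $\det(I+XY)=\det(I+YX)$,

$$d_k:=\Phi_{k+1}/\Phi_k=|\kappa_k^2+h_kw_k^TR_kw_k|\le1. \tag{3.4}$$

Since $E_m$ has rank at most $n-m$,

$$\sum_k\log(1/d_k)\le\log\Phi_m\le(n-m)\log(1+\chi/\theta). \tag{3.5}$$

Fix a small $\tau>0$. Call $k\le L-2$ *good* if $q_k\ge\theta/\varepsilon$, $q_{k+1}\le\varepsilon$ and $d_k,d_{k+1}\ge\tau$. We claim that, for a sufficiently small $\varepsilon\le\tau/2$ depending only on $\tau$, every good $k$ satisfies

$$d_k\le(1+\tau)\sigma_{k+1},\qquad d_{k+1}\le(1+\tau)\kappa_{k+1}^2. \tag{3.6}$$

Let $u=x_{k+1}/\|x_{k+1}\|$, so that $\|R_ku\|\le\theta/q_k\le\varepsilon$. Splitting $w_k$ into components along and orthogonal to $u$ gives $|w_k^TR_kw_k|\le1-(w_k^Tu)^2+2\varepsilon$. By (3.1) and (3.4),

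$$d_k\le\|P_{k+1}u\|^2+2\varepsilon=\sigma_{k+1}+O(\varepsilon). \tag{3.7}$$

Since $d_k\ge\tau$, this gives the first part of (3.6).

For the second, solve $(I+\mathrm iE_kP_{k+1}/\theta)y=u$. Then $R_{k+1}P_{k+1}u=P_{k+1}y$. Also $P_ky=y$, so (3.1) gives

$$y=R_ku+h_k(w_k^Ty)(I-R_k)w_k.$$

Multiplying by $w_k^T$ shows that $|w_k^Ty|\le\varepsilon/d_k$, and so $\|y\|\le2\varepsilon/\tau$. Now

$$w_{k+1}=-P_{k+1}u/\|P_{k+1}u\|+O(\varepsilon),$$

and $\|P_{k+1}u\|^2\ge\tau-2\varepsilon$ by (3.7). Hence $\|R_{k+1}w_{k+1}\|=O(\varepsilon\tau^{-3/2})$. Together with (3.4) and $d_{k+1}\ge\tau$, this proves (3.6).

Suppose that $K-1,\dots,K+p-2$ is a maximal string of good indices. By (3.6) and Lemma 3.2,

$$d_{K-1}\cdots d_{K+p-1}\le\big((1+\tau)^6\gamma_m^2\big)^p.$$

Different strings use disjoint sets of factors, so (3.5) bounds the number of good indices. At most $2\log\Phi_m/\log(1/\tau)$ indices have $\min(d_k,d_{k+1})<\tau$, and $O(\varepsilon^{-2})$ have $q_{k+1}>\varepsilon$.

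Take $\theta=\varepsilon t$. Since $\tau$ is arbitrary, the number of $k$ with $q_k\ge t$ is at most

$$(n-m+o(1))\frac{\log(1/t)}{2\log(1/\gamma_m)}\qquad\text{as }t\to0.$$

The $j$th largest $q_k$ is therefore at most $\gamma_m^{(2-o(1))j/(n-m)}$ as $j\to\infty$. Since $\|x_{k+1}\|\le q_k\|x_k\|$, multiplying these bounds proves (i).

(ii) Let the unit vectors $a_1,\dots,a_{m+2}$ span a regular cycle in $R^m$, with $a_m^Ta_{m+1}=c$. Let $e$ be a unit vector orthogonal to them. Then

$$a_1,\dots,a_{m-1},\quad a_m+\sqrt c\,e,\quad e,\quad a_{m+1}-\sqrt c\,e,\quad a_{m+2} \tag{3.8}$$

span a cycle. Two of its cosines equal $c/\sqrt{1+c}$, two equal $\sqrt{c/(1+c)}$, and the rest equal $c$. Its mean is therefore $\gamma=\gamma_m'$. Its consecutive lines $a_{m+2},a_1,\dots,a_{m-1}$ are congruent to $a_1,\dots,a_m$. This will let a run pass from one copy of (3.8) to another when a new variable becomes significant.

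We prove the following by induction on $r$. There is $D_r>0$ such that, for every small $\tau>0$ and all sufficiently large $T$, some run in $R^{m+r}$ with $\|x_0\|=1$ and $\|E_0\|\le\tau$ has an index $K\ge rT$ for which:

(A) any $m$ consecutive normalized steps before $s_K$ have Gram determinant at least $D_r$;

(B) the lines of $s_{K-m+1},\dots,s_{K-1},x_K$ are within $\tau$ of a congruent copy of $a_1,\dots,a_m$;

(C) $\|E_{K-1}\|\le\gamma^{2(1-\tau)T}$ and $\|x_K\|\ge\gamma^{(1+\tau)rT^2}$.

The errors of such a run decrease, so (ii) follows on taking $r=n-m$ and $T=\lceil k/r\rceil$. For $r=1$, use the run constructed in Theorem 2.2(iii) for the cycle (3.8), with a suitable $K$ in $[T,T+N)$.

To pass from $r$ to $r+1$, choose $\varepsilon$ small in terms of $\tau$, $m$, $r$ and $D_r$. Take the run for $r$ with parameters $\varepsilon^2$ and $\lceil(1+\sqrt\varepsilon)T\rceil$. Adjoin a new unit vector $e$, and start a second run from

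$$\tilde x_0=x_0+te,\qquad \tilde E_0=E_0+\varepsilon ee^T,\qquad t>0.$$

Put $y_k=\tilde x_k-x_k$, $\psi_k=\|y_k\|/\|x_k\|$ and $F_k=\tilde E_k-E_k-\varepsilon ee^T$. We claim that, for $1\le k\le K$ and as long as $\psi_0,\dots,\psi_k\le1$,

$$\frac{y_k}{\|y_k\|}=e+O(\varepsilon),\qquad \psi_{k-1}\le\frac{2\|E_{k-1}\|}{\varepsilon}\psi_k\le2\varepsilon\psi_k,\qquad \|F_k\|\le C\varepsilon\psi_{k-1}, \tag{3.9}$$

where the constants depend only on $m$ and $D_r$.

Indeed, $y_0=te$ and $F_0=0$, and the induction hypothesis gives

$$y_{k+1}=\varepsilon(e^Ty_k)e+E_ky_k+F_k\tilde x_k=\varepsilon(e^Ty_k)e+O(\varepsilon^2\|y_k\|).$$

Since $e^Ty_k\ge\frac34\|y_k\|$, this yields the first two assertions at $k+1$. For $j\le k$, the directions of $\tilde s_j$ and $s_j$ differ by $O(\psi_j)$. By (A), $\|\tilde P_{k+1}-P_{k+1}\|\le C_1\psi_k$ for a constant $C_1$. Hence $\|F_{k+1}\|\le\|F_k\|+2C_1\varepsilon\psi_k$, which gives the third assertion with $C=4C_1$.

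Now increase $t$ from zero. While $\max_{k\le K}\psi_k\le1$, the retained steps remain uniformly independent, so the iterates vary continuously. Since $\psi_0=t$, this maximum reaches $\sqrt c$, and by (3.9) it does so at $k=K$. For that value of $t$,

$$\frac{\tilde x_K}{\|x_K\|}=\frac{x_K}{\|x_K\|}+\sqrt c\,e+O(\varepsilon),\qquad \nu:=\|\tilde E_K-\varepsilon ee^T\|=O(\|E_{K-1}\|).$$

We now follow only the second run, and drop the tildes. The vector $x_{K+1}$ makes an angle $O(\nu/\varepsilon)$ with $e$. By (B) and (C), for large $T$ the list $X_{K+1}$ is within $O(\varepsilon)$ of the first $m+1$ lines of a copy of (3.8).

Define scalars $\lambda_k$ and unit vectors $p_k$ by $\lambda_K=\varepsilon$, $p_K=e$ and

$$\lambda_{k+1}p_{k+1}p_{k+1}^T=\lambda_kP_{k+1}p_kp_k^TP_{k+1}.$$

By (2.2), $\|E_k-\lambda_kp_kp_k^T\|\le\nu$ for $k\ge K$. If $\cos(p_k,x_k)$ is bounded below, as it is at $K$, then $x_{k+1}$ makes an angle $O(\nu/\lambda_k)$ with $p_k$. With $X_{k+1}$ near the cycle, applying $P_{k+1}$ gives

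$$v_{k+1}=\pm p_{k+1}+O(\nu/\lambda_k).$$

In particular, $\cos(p_{k+1},x_{k+1})$ is again close to a cosine of the cycle.

Inductively, (2.11) holds from $K+1$ onwards with $\eta_k=O(\nu/\lambda_k)$. Lemma 2.3 applies, with a constant multiple of $\varepsilon$, as long as $\sum\eta_k\le\varepsilon$. It gives

$$\lambda_{K+j}=\varepsilon\gamma^{2(1+O(\varepsilon))j+O(1)},\qquad\text{whereas}\qquad \nu=O\big(\gamma^{2(1-\varepsilon^2)(1+\sqrt\varepsilon)T}\big).$$

For small $\varepsilon$ and large $T$, the sum therefore stays below $\varepsilon$ for $T+N$ steps.

Choose the new index in $(K+T,K+T+N]$ so that the last $m$ lines correspond to $a_{m+2},a_1,\dots,a_{m-1}$. Then (B) holds, and so does (A) with a constant $D_{r+1}$ independent of $\tau$ and $T$. By (2.12), the added steps multiply the error by $\gamma^{(1+O(\varepsilon))T^2+O(T)}$. After normalizing the starting vector, whose length is at most 2, we obtain (C). □

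## 4. Discussion

The bounds in Theorem 3.1 are close. They are $0.612$ and $0.618$ for $m=2$, they are $0.570$ and $0.577$ for $m=3$, and both tend to $1/2$. In general

$$\log(\gamma_m/\gamma_m')\le\frac{2\log(1+\gamma_{m-1})+\log\gamma_m}{m+3}.$$

The right side decreases with $m$ and is below $0.03\log(1/\gamma_m)$ from $m=8$ onwards. Direct evaluation for smaller $m$ shows that the two exponents always differ by less than three per cent.

We have not determined the exact constant when $n>m+1$, and our lower bound there uses a start that depends on $k$. Asymptotic periodicity and the nonquadratic result are proved only for $n=m+1$.

Formula (2.1) is Schnabel's, 1983, applied to data adjusted to make a symmetric solution possible. He also proposed such an adjustment, and proved local superlinear convergence when the retained steps are kept sufficiently independent. Lee & Sun, 2025, prove superlinear convergence of a perturbed variant. These results give no explicit superlinear rate. For classical BFGS, Rodomanov & Nesterov, 2021, obtain bounds of the form $\exp(-\Omega(k\log k))$. The faster bounds of Lin, Ye & Zhang, 2022, and Kumada, Marumo & Takeda, 2026, use hessian products in specially chosen directions. Our rates use only the gradients at the iterates, and need no independence assumption. The closest exact analysis known to us is that of Powell, 1986, for unit-step BFGS and DFP on a quadratic in two variables, which corresponds to $m=1$.

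The loss of termination comes from the way the two principles are combined. Mifflin & Nazareth, 1994, minimize the prior violation within the Broyden class. On a quadratic this problem is solved by the symmetric rank-one update, which terminates unless it breaks down. Ansari-Önnestam & Forsgren, 2024, show that curvature along two suitably chosen directions suffices for termination. By contrast, Theorem 2.2 shows that keeping the last $n-1$ steps by least change almost never does.

The periodicity does not distinguish BFGS from DFP. For the complementary update on a quadratic, $I-H_k^{-1}$ obeys the second recursion in (2.2), and the proofs of the dichotomy and of Theorem 2.2(ii) carry over.

The cycles themselves are classical. They are Napier cycles, see Im Hof, 1990, and their periodicity and the brackets $[i,j]$ belong to the theory of frieze patterns of Coxeter, 1971. The weights (2.10) are Fejér's, the factorization $\kappa_k^2=\alpha_k\beta_{k+1}$ is the chain sequence device from continued fractions, and determinant potentials are familiar in variable metric analysis from Byrd & Nocedal, 1989. What appears to be new is that a minimization method carries an exact Napier cycle at each iteration, converges to one, and has its rate fixed by that cycle. The nearest analogue is the two-cycle of steepest descent found by Akaike, 1959, whose shape fixes a linear rate.
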